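\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\DeclareMathOperator{\CF}{CF}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\side}{side}

\title[Neural codes with one missing intersection]{Neural Codes with Few Maximal Codewords\\ and One Missing Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Max-intersection-complete neural codes are convex. We show that if a single intersection of maximal codewords is missing, then closed convexity is undecidable for codes with four maximal codewords, while open convexity is undecidable with five and PSPACE-hard with four. With three maximal codewords, both problems are solvable in polynomial time. We also disprove Jeffs's conjecture on codes with four maximal codewords.
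\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{neural code} is a family of subsets of a finite set of neurons. It is \emph{open convex}, or \emph{closed convex}, if it lists the regions cut out by a collection of open, or closed, convex sets. Cruz, Giusti, Itskov, and Kronholm proved that a code is convex in both senses if it is \emph{max-intersection-complete}, meaning that it contains all intersections of its maximal codewords~\cite{CGIK}. Answering a question from~\cite{signatures}, Ruys de Perez, Matusevich, and Shiu showed how to recognize these codes from the canonical form or the factor complex~\cite{factor}.

One would like to extend such criteria to a characterization of convexity, at least for codes that are close to max-intersection-complete or have few maximal codewords. Our main result shows that no computable characterization exists, even when both restrictions are imposed at once.

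\begin{theorem}\label{thm:main}
Consider codes, given as lists of codewords, in which exactly one intersection of maximal codewords fails to be a codeword. Among these codes,
\begin{enumerate}[(i)]
\item closed convexity is undecidable for those with four maximal codewords,
\item open convexity is undecidable for those with five maximal codewords, and
\item open convexity is PSPACE-hard for those with four maximal codewords.
\end{enumerate}
All three statements remain true for codes with no local obstructions.
\end{theorem}

With at most three maximal codewords, a code is open convex exactly when it has no local obstructions~\cite{JSS}. The same holds for closed convexity, and the condition can be tested in polynomial time (Proposition~\ref{prop:three}). So the number four is optimal in (i), and it is optimal in (iii) unless $\mathrm{P}=\mathrm{PSPACE}$. We do not know whether five can be lowered to four in (ii). The codes used for (i) and (ii) satisfy the criterion of~\cite{factor} at every non-monomial of the canonical form except one, which has degree three (Proposition~\ref{prop:cubic}).

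Jeffs conjectured that a code with up to four maximal codewords is open convex if and only if it has no local obstructions and no \emph{wheels}~\cite[Conjecture 1.1]{four}. Wheels were introduced in~\cite{wheels}. Ahmed et al.\ confirmed the conjecture for 15 of the 20 possible nerves of four maximal codewords~\cite{four}. Our methods give a small counterexample.

\begin{theorem}\label{thm:jeffs}
The code
\[
C_6=\{\mathbf{23456},\ \mathbf{123},\ \mathbf{134},\ \mathbf{1456},\ 2345,\ 345,\ 456,\ 13,\ 14,\ 23,\ 34,\ 3,\ 4,\ \emptyset\}
\]
has four maximal codewords (in bold), no local obstructions, and no wheels, but it is not open convex.
\end{theorem}

The proof of Theorem~\ref{thm:main} rests on a region that we call the \emph{shell}. In our codes, the missing intersection forces the shell of every convex realization to contain a continuous image of a triangle, with each side in a prescribed set. On the other hand, the shell can be realized in an arbitrarily thin neighborhood of a sphere, and there convex sets can cut out any pattern. Convexity of the code thus becomes equivalent to the contractibility of a loop in an arbitrary simplicial complex (Theorem~\ref{thm:filling}).

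The closest earlier complexity results are the following. Kunin, Lienkaemper, and Rosen proved that open convexity is NP-hard and $\exists\R$-hard~\cite{KLR}. Chen, Frick, and Shiu proved that the absence of local obstructions is undecidable~\cite{CFS}. Both results use codes with unboundedly many maximal codewords. Convexity in the plane is decidable, by Bukh and Jeffs~\cite{BJ}. Our geometric arguments build on the obstruction of Lienkaemper, Shiu, and Woodstock~\cite{LSW}, which Jeffs generalized in~\cite{sunflowers}. For closed sets we use a device of Liu~\cite{Liu}, whose work follows~\cite{GJMS}.

\subsection*{Outline}
Section~\ref{sec:bkrd} collects the facts that we need. In Section~\ref{sec:main} we construct the codes and determine when they are convex, using two theorems on shells that are proved in Section~\ref{sec:shells}. Theorem~\ref{thm:jeffs} is proved in Section~\ref{sec:wheels}, and Theorem~\ref{thm:main} in Section~\ref{sec:comp}.

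\section{Background}\label{sec:bkrd}

We write sets of neurons as words. For instance, if $h,p$ are neurons and $E$ is a set of neurons, then $hEp$ means $\{h\}\cup E\cup\{p\}$. The symbol $\subset$ allows equality. The \emph{trace} of a codeword $c$ on a set $\sigma$ is $c\cap\sigma$.

\smallskip
\noindent{\bf Convention.} Every code contains $\emptyset$ and at least one other codeword.

\subsection{Convex realizations and local obstructions}
Let $\calU=(U_i)$ be subsets of $\R^d$ indexed by the neurons, and put $U_\sigma=\bigcap_{i\in\sigma}U_i$. Neuron $i$ \emph{fires} at the points of $U_i$, and the \emph{codeword of a point} is the set of neurons that fire there. These codewords form the code $\code(\calU)$, of which $\calU$ is a \emph{realization}. The \emph{atom} of $c$ is the set of points with codeword $c$. A code is open (closed) convex if it has a realization by open (closed) convex sets in some $\R^d$.

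Let $\Delta(C)$ be the simplicial complex of all subsets of codewords of $C$. The code $C$ has a \emph{local obstruction} if some face $\sigma\in\Delta(C)\smallsetminus C$ has a non-contractible link. Such a face must be an intersection of maximal codewords~\cite[Lemma 1.4]{what}. Codes with a local obstruction are neither open nor closed convex~\cite[Proposition 2.6]{CGIK}, whereas max-intersection-complete codes are both~\cite[Theorem 1.2]{CGIK}. A \emph{missing intersection} of $C$ is an intersection of maximal codewords that is not in $C$.

\begin{example}\label{ex:1}
The intersections of two or more maximal codewords of $C_6$ are $456$, $13$, $14$, $23$, $34$, $1$, $3$, $4$, and $\emptyset$. Only $1$ is missing. Its link has facets $23$, $34$, and $456$, so it is contractible. Hence $C_6$ has no local obstructions.
\end{example}

The next lemma is the monotonicity argument of~\cite[Theorem 1.3]{CGIK}, in a form that also applies to closed sets.

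\begin{lemma}\label{lem:shave}
Let $C$ be a code, and let $\calU$ consist of bounded convex sets in $\R^d$, all open or all closed. Suppose that $\code(\calU)\subset C$ and that the atom of each maximal codeword of $C$ has nonempty interior. Then $C$ has a realization in $\R^{d+1}$ by bounded convex sets of the same kind.
\end{lemma}

\begin{proof}
Let $\Omega\subset\R^{d+1}$ be a ball of the same kind, centered at the origin, whose interior contains every $U_i\times\{0\}$. For each $c\in C\smallsetminus\code(\calU)$, choose a small cap of $\Omega$ that projects into the atom of a maximal codeword containing $c$. We can take the caps pairwise disjoint and disjoint from $\R^d\times\{0\}$. Use closed half-spaces to cut them in the open case, and open half-spaces in the closed case.

From $(U_i\times\R)\cap\Omega$, remove the caps of those $c$ with $i\notin c$. The resulting sets are convex and of the required kind. Points in the cap of $c$ have codeword $c$. Every other point of $\Omega$ has the codeword of its projection, and points outside $\Omega$ have codeword $\emptyset$.
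\end{proof}

For open sets, the following result is due to Johnston, Shiu, and Spinner~\cite[Theorem 1.1]{JSS}. Their argument covers closed sets as well.

\begin{proposition}\label{prop:three}
For a code $C$ with at most three maximal codewords, open convexity and closed convexity are both equivalent to having no local obstructions. This can be tested in polynomial time.
\end{proposition}

\begin{proof}
The link of a missing intersection is homotopy equivalent to the nerve of its facets. This nerve has at most three vertices and is not a simplex, so it is contractible exactly when it is a path with two edges. This gives the test.

Suppose that $C$ has no local obstructions and is not max-intersection-complete. Then its maximal codewords can be numbered so that $M_1\cap M_3\subset M_2$, and so that $M_1\cap M_2$ and $M_2\cap M_3$ each lie in only two maximal codewords. These two intersections are therefore in $C$. Let $U_i\subset\R$ be the convex hull of the open (or closed) intervals from $2k$ to $2k+1$ for which $i\in M_k$. Now apply Lemma~\ref{lem:shave}.
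\end{proof}

\subsection{The canonical form and the factor complex}\label{sec:cf}
Number the neurons by $[n]$. For disjoint $\sigma,\tau\subset[n]$, the pseudomonomial $\phi=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ lies in the neural ideal $J_C$ exactly when no codeword contains $\sigma$ and avoids $\tau$. The pseudomonomials in $J_C$ that are minimal under divisibility form the \emph{canonical form} $\CF(J_C)$. By~\cite[Theorem 3.3]{factor}, they correspond bijectively to the facets of the factor complex of $C'=2^{[n]}\smallsetminus C$.

We say that a non-monomial $\phi\in\CF(J_C)$ \emph{passes} if some $i\in\tau$ lies in every maximal codeword containing $\sigma$, and that it \emph{fails} otherwise. The minimal primes of the Stanley--Reisner ideal of $\Delta(C)$ are the ideals $\langle x_i\mid i\notin M\rangle$, where $M$ is a maximal codeword. Thus~\cite[Theorem 1.1]{factor} says that $C$ is max-intersection-complete if and only if every non-monomial in $\CF(J_C)$ passes.

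\begin{example}[Example~\ref{ex:1}, continued]
The canonical form of $C_6$ contains $x_1(1-x_3)(1-x_4)$, which records the relation $U_1\subset U_3\cup U_4$. It fails because $3\notin 1456$ and $4\notin 123$.
\end{example}

\section{Main results}\label{sec:main}

Fix $m\in\{2,3\}$. We will construct codes with $m+2$ maximal codewords. Their neurons are a neuron $h$, the elements of
\[
E=\{e_1,\dots,e_{m-1}\}\quad\text{and}\quad T=\{\alpha,r,p,q,\ell,\beta\},
\]
and the elements of two further disjoint finite sets $Y$ and $Z$, which we call \emph{labels}. Put
\begin{equation}\label{eq:max}
\begin{aligned}
M_A&=hE\,\alpha rp\,Y, &\qquad M_m&=hE\,rpq\ell\,YZ,\\
M_B&=hE\,q\ell\beta\,Z, &\qquad M_k&=(E\smallsetminus e_k)\,TYZ\quad(1\le k<m).
\end{aligned}
\end{equation}
For closed realizations we also need the smaller sets
\[
M_m^-=E\,r\ell\qquad\text{and}\qquad M_k^-=(E\smallsetminus e_k)\,\alpha\beta\quad(1\le k<m).
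\]

\begin{definition}\label{def:adm}
A set $c$ of neurons is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $c$ is contained in one of the $m+2$ sets in~\eqref{eq:max},
\item $c\cap T$ is one of
\[
\emptyset,\quad p,\quad q,\quad pq,\quad rp,\quad q\ell,\quad \alpha rp,\quad q\ell\beta,\quad rpq,\quad \alpha rpq,\quad rpq\ell,\quad T,\quad r\ell,\quad \alpha\beta,
\]
\item if $h\in c$, then $p\in c$ or $q\in c$.
\end{enumerate}
We call $c$ a \emph{shell word} if it contains $r$, $p$, and $q$, but not $\ell$. The \emph{shell} of a realization is $U_{rpq}\smallsetminus U_\ell$. Finally, $\side(c)\subset[m]$ consists of the indices $j<m$ with $e_j\in c$, together with $m$ if $\alpha\in c$.
\end{definition}

The neurons $h,r,p,q,\ell$ play the roles of $1,2,3,4,5$ in the code of~\cite[Theorem 3.1]{LSW}, which is not open convex. Shell words correspond to the word $234$, which that code lacks.

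\begin{lemma}\label{lem:one}
Let $C$ be a code of admissible sets that contains every admissible intersection of one or more of the sets~\eqref{eq:max}. Then these $m+2$ sets are its maximal codewords, $hE$ is its only missing intersection, and it has no local obstructions.
\end{lemma}

\begin{proof}
The sets~\eqref{eq:max} are admissible and pairwise incomparable. The trace on $T$ of an intersection of them is one of $T$, $\alpha rp$, $q\ell\beta$, $rpq\ell$, $rp$, $q\ell$, and $\emptyset$. So (A1) and (A2) hold, and (A3) fails only for $M_A\cap M_B=hE$. The link of $hE$ has three facets, coming from $M_A$, $M_m$, and $M_B$. The middle one meets the other two, which are disjoint, so the link is contractible.
\end{proof}

Let $\Sigma=\{t\in\R_{\ge0}^m\mid t_1+\dots+t_m=1\}$. Our first theorem on shells shows that they cannot be avoided.

\begin{theorem}[Forced shells]\label{thm:forced}
Let $C$ be a code containing $M_A$ and $M_B$. Assume that every codeword is admissible, except possibly $ETYZ$. Let $\calU$ be a convex realization of $C$ in $\R^d$, and assume one of the following:
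\begin{itemize}
\item the sets are open and $M_1,\dots,M_m\in C$, or
\item the sets are closed and $M_1^-,\dots,M_m^-\in C$.
\end{itemize}
Then there are a continuous map $\zeta:[0,1]\times\Sigma\to\R^d$ and a number $\lambda_0\in(0,1)$ such that the codeword $c(\lambda,t)$ of $\zeta(\lambda,t)$ has the following properties.
\begin{enumerate}[(1)]
\item If $\lambda<1$, then $c(\lambda,t)$ contains $r$ and $p$ but not $\ell$, and $j\in\side(c(\lambda,t))$ whenever $t_j=0$.
\item If $\lambda\ge\lambda_0$, then $q\in c(\lambda,t)$.
\item In the open case, $Y\subset c(0,t)$ and $p\notin c(1,t)$, and the set $c(\lambda,t)\cap Z$ is nondecreasing in $\lambda$.
\end{enumerate}
\end{theorem}

We next describe a realization whose shell is thin. For $z\in\R^m$, write $|z|=z_1+\dots+z_m$, and let $D=\{z\in\R^m_{\ge0}\mid |z|\le1\}$. Given $0<\delta\le\frac1{24}$ and $\Lambda>12$, put
\[
g(z)=2|z|-(z_1^2+\dots+z_m^2)-\tfrac12\qquad\text{and}\qquad s(z)=\Lambda g(z).
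\]
The function $g$ has Hessian $-2I$, and $g\ge-\frac12$ on $D$. The \emph{closed model} consists of the following convex sets of points $(x,z)$ in $X=[-\Lambda,\Lambda]\times D$:
\begin{align*}
U_p&=\{x\le1\}, & U_r&=U_p\cap\{x\le s(z)\}, & U_\alpha&=U_r\cap\{z_m\le\delta\},\\
U_q&=\{x\ge-1\}, & U_\ell&=U_q\cap\{x+s(z)\ge2\}, & U_\beta&=U_\ell\cap\{z_m\le\delta\},\\
U_{e_j}&=\{z_j\le\delta\}, & U_h&=U_E.
\end{align*}
The \emph{open model} is obtained by replacing $X$ with its interior and making these inequalities strict.

\begin{theorem}[Thin shells]\label{thm:thin}
The following statements hold in both models.
\begin{enumerate}[(1)]
\item On $U_r\cap\{g\le-\frac14\}$ we have $x\le s<-3$. On $U_\ell\cap\{g\le-\frac14\}$ we have $x>5$.
\item At a point $(x,z)$ of the shell, $-2\le x+s(z)\le2$, $\ -3/\Lambda\le g(z)\le3/\Lambda$, and $|z|>\frac18$. If the point has codeword $c$, then $t=z/|z|\in\Sigma$ satisfies $t_j\le8\delta$ for all $j\in\side(c)$.
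\item Assign to each label a subset of $X$. Suppose that the set of firing labels is $Y$ on $U_r\cap\{g\le-\frac14\}$, is $Z$ on $U_\ell\cap\{g\le-\frac14\}$, and is $Y\cup Z$ at all points of $X$ near $(0,z)$, for each vertex $z$ of $\Sigma$. Then every resulting codeword is admissible, and the atoms of the sets~\eqref{eq:max} have nonempty interior.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:forced} and~\ref{thm:thin} are proved in Sections~\ref{sec:forced} and~\ref{sec:thin}.

To place labels in the models, fix a smooth function $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,\frac1{16}]$ and $1$ on $[\frac18,\infty)$. The \emph{radial extension} of a smooth function $\theta:\R^m\to[0,1]$ is $\psi(z)=\chi(|z|)\,\theta(z/|z|)$, taken to be $0$ when $|z|\le\frac1{16}$. This function is smooth, so its Hessian is bounded on $D$. Therefore
\begin{equation}\label{eq:concave}
g+\varepsilon\psi\ \text{ is concave on $D$ for all sufficiently small }\varepsilon>0.
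\end{equation}

\begin{definition}\label{def:code}
Let $\calK=(K;K_1,K_2,K_3)$ consist of a finite simplicial complex $K$ on a nonempty vertex set $V$ and three subcomplexes. Take $m=3$, $Y=\emptyset$, and $Z=V$. A \emph{filling} of $\calK$ is a continuous map $\Sigma\to|K|$ that sends the side $\{t_j=0\}$ into $|K_j|$, for $j=1,2,3$.

The code $C(\calK)$ consists of the admissible sets $c$ that obey the following rule:
\begin{equation}\tag{$\star$}\label{eq:star}
\text{if $c$ is a shell word, then $\emptyset\ne c\cap V\in K$, and $c\cap V\in K_j$ for all $j\in\side(c)$.}
\end{equation}
We also put $C^+(\calK)=C(\calK)\cup\{ETV\}$.
\end{definition}

\begin{proposition}\label{prop:cubic}
The code $C(\calK)$ has five maximal codewords, and $C^+(\calK)$ has four. Each has exactly one missing intersection and no local obstructions. For each, the only non-monomial in the canonical form that fails is $x_h(1-x_p)(1-x_q)$.
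\end{proposition}

\begin{proof}
No intersection of the sets~\eqref{eq:max} is a shell word, so Lemma~\ref{lem:one} applies to $C(\calK)$. The maximal codewords of $C^+(\calK)$ are $M_A$, $M_B$, $M_3$, and $ETV$. Intersecting with $ETV$ deletes $h$. Since $C(\calK)$ contains $E$ and is closed under deleting $h$, the only missing intersection is again $hE$. Its link is unchanged.

Both codes have a failing non-monomial $\phi=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$, by Section~\ref{sec:cf}. By minimality of $\phi$, some maximal codeword contains $\sigma$. The intersection of all such maximal codewords contains $\sigma$ and avoids $\tau$. It is therefore not a codeword, so it equals $hE$. Now $E$, $hEp$, and $hEq$ are codewords, which forces $h\in\sigma$ and $p,q\in\tau$. By (A3) and minimality, $\phi=x_h(1-x_p)(1-x_q)$.
\end{proof}

Equivalently, exactly one facet of the factor complex of the complement code violates the criterion of~\cite[Theorem 3.7]{factor}.

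\begin{theorem}[Convexity and fillings]\label{thm:filling}
For every $\calK$ as in Definition~\ref{def:code}, the following are equivalent:
\begin{enumerate}[(1)]
\item $\calK$ has a filling,
\item $C(\calK)$ is open convex,
\item $C(\calK)$ is closed convex, and
\item $C^+(\calK)$ is closed convex.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2),(3)$. Let $\Phi$ be a filling, with barycentric coordinates $\Phi_v$ for $v\in V$, and let $\nu=|V|$. Choose smooth functions $\theta_v:\R^3\to[0,1]$ with
\[
\theta_v=1\text{ on }\{t\in\Sigma\mid\Phi_v(t)\ge\tfrac1\nu\}
\qquad\text{and}\qquad
\theta_v=0\text{ on }\{t\in\Sigma\mid\Phi_v(t)\le\tfrac1{2\nu}\}.
\]
For each $t\in\Sigma$, some $\theta_v(t)$ equals $1$, and $S(t)=\{v\mid\theta_v(t)>0\}$ is a face of $K$.

By uniform continuity, we can choose $0<\delta\le\frac1{24}$ with the following property. If $t_j\le8\delta$, then some $t'\in\Sigma$ has $t'_j=0$ and $|\Phi_v(t)-\Phi_v(t')|<\frac1{2\nu}$ for all $v$. In that case $\Phi_v(t')>0$ for all $v\in S(t)$, so $S(t)\in K_j$.

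Let $\psi_v$ be the radial extension of $\theta_v$. By~\eqref{eq:concave}, we can choose $\Lambda>12$ so that every $s+5\psi_v$ is concave on $D$. Add to the closed model the convex sets
\[
U_v=\{(x,z)\in X\mid x+s(z)+5\psi_v(z)\ge2\}\qquad(v\in V),
\]
and add their strict versions to the open model. Each $U_v$ contains $U_\ell$, and it misses $U_r\cap\{g\le-\frac14\}$ by Theorem~\ref{thm:thin}(1). Also, $s=\Lambda/2>2$ at the vertices of $\Sigma$. Hence Theorem~\ref{thm:thin}(3) applies.

To check~\eqref{eq:star}, let $(x,z)$ be a point of the shell with codeword $c$, and put $t=z/|z|$. By Theorem~\ref{thm:thin}(2), $\psi_v(z)=\theta_v(t)$ and $x+s(z)\ge-2$. So every $v$ with $\theta_v(t)=1$ fires. Since $q$ fires and $\ell$ does not, no $v$ with $\theta_v(t)=0$ fires. Thus $\emptyset\ne c\cap V\subset S(t)$. If $j\in\side(c)$, then $t_j\le8\delta$, so $S(t)\in K_j$. All codewords of both models therefore lie in $C(\calK)$. Lemma~\ref{lem:shave} now gives an open convex realization and a compact convex realization of $C(\calK)$ in $\R^5$.

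$(3)\Rightarrow(4)$. After intersecting with a large ball, we may assume that $C(\calK)$ is realized by compact convex sets in $\R^d\times\{0\}\subset\R^{d+1}$. Keep $U_h$, and replace every other $U_i$ by its convex hull with the point $(0,\dots,0,1)$. That point has codeword $ETV$. At heights strictly between $0$ and $1$, the codewords are those of $C(\calK)$ with $h$ deleted, and these lie in $C(\calK)$. So the new sets realize $C^+(\calK)$.

$(2)\Rightarrow(1)$ and $(4)\Rightarrow(1)$. The sets $M_k$ and $M_k^-$ are admissible and are not shell words, so Theorem~\ref{thm:forced} applies in both cases. Put
\[
O_v=\{t\in\Sigma\mid\zeta(\lambda_0,t)\in U_v\}.
\]
Each $c(\lambda_0,t)$ is a shell word. By~\eqref{eq:star}, the set $\{v\mid t\in O_v\}$ is a nonempty face of $K$, and it lies in $K_j$ if $t_j=0$.

In case (2), the sets $O_v$ are open in $\Sigma$. In case (4) they are compact, and we replace them by small open neighborhoods in $\Sigma$. By compactness, this can be done without creating new intersections among the sets $O_v$ and the sides of $\Sigma$. In either case, a partition of unity subordinate to the cover $(O_v)$ gives the barycentric coordinates of a filling.
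\end{proof}

\begin{example}
Let $K_1,K_2,K_3$ be the three edges of a triangle. If $K$ is the solid triangle, then $C(\calK)$ is open convex and closed convex. If $K$ is its boundary, then $C(\calK)$ is neither, because a disk does not retract onto its boundary.
\end{example}

\section{Shells in convex realizations}\label{sec:shells}

\subsection{Proof of Theorem~\ref{thm:forced}}\label{sec:forced}
Let the sets $U_i$ be convex, and either all open or all closed. We compute with weighted points: a combination $\sum a_kQ_k$ of points, with nonnegative coefficients that are not all zero, stands for the corresponding weighted average. If two such combinations lie in $U_i$, then so does their sum.

Fix points $A$ and $B$, and put $b(x)=(1-x)A+xB$ for $x\in[0,1]$. Call a point $P$ \emph{thick} for a neuron $i$ if $U_i$ contains $P$, $A+y_1P$, and $B+y_1P$ for some $y_1\ge0$. Any larger $y_1$ then works as well. If $U_i$ is open, then every point of $U_i$ is thick for $i$. For a thick point $P$, define the \emph{height function}
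\[
f_i(x)=\inf\{y\ge0\mid b(x)+yP\in U_i\}\in[0,y_1].
\]
Thus $i$ fires at $b(x)+yP$ if $y>f_i(x)$, and it does not fire there if $y<f_i(x)$.

\begin{lemma}\label{lem:cont}
Let $P_1,\dots,P_m$ be thick for $i$. Then $P(t)=\sum t_kP_k$ is thick for $i$ for all $t\in\Sigma$. Its height function $f_i(x,t)$ is convex in $x$ and continuous on $[0,1]\times\Sigma$. It vanishes exactly when $b(x)$ lies in the closure of $U_i$.
\end{lemma}

\begin{proof}
Choose one $y_1$ for all the $P_k$. By convexity, $b(x)+y_1P(t)\in U_i$ for all $x$ and $t$. For fixed $t$, the set of pairs $(x,y)$ with $b(x)+yP(t)\in U_i$ is convex, so $f_i$ is convex in $x$.

If $b(x)+yP(t)$ lies in the closure of $U_i$, then $b(x)+y'P(t)\in U_i$ for all $y'>y$. This is clear for closed $U_i$, and it holds for open $U_i$ because $P(t)$ is an interior point. Hence, for $y\ge0$, we have $f_i(x,t)\le y$ exactly when $b(x)+yP(t)$ lies in the closure of $U_i$. This proves lower semicontinuity and the last assertion.

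For upper semicontinuity, let $(x_n,t_n)\to(x,t)$, let $y>f_i(x,t)$, and let $0<\varepsilon<1$. For large $n$, we can write $x_n=(1-\varepsilon)x+\varepsilon x'$ and $t_n=(1-\varepsilon)t+\varepsilon t'$ with $x'\in[0,1]$ and $t'\in\Sigma$. Then
\[
b(x_n)+(y+\varepsilon y_1)P(t_n)=(1-\varepsilon)\bigl(b(x)+yP(t)\bigr)+\varepsilon\bigl(b(x')+y_1P(t_n)\bigr)+\varepsilon yP(t').
\]
All three summands lie in $U_i$, so $f_i(x_n,t_n)\le y+\varepsilon y_1$.
\end{proof}

Taking all the $P_k$ equal shows that the height function of a single thick point is convex and continuous. For a nonempty set $R$ of neurons, write $f_R=\max_{i\in R}f_i$. The next lemma refines the geometric argument behind~\cite[Lemma 3.2]{LSW}.

\begin{lemma}[Corner lemma]\label{lem:corner}
Let $R$ and $L$ be disjoint nonempty sets of neurons with $A\in U_R$ and $B\in U_L$. Let $P$ be thick for every neuron in $R\cup L$. Assume that
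\begin{equation}\label{eq:pos}
f_{R\cup L}>0\quad\text{on }[0,1].
\end{equation}
Then there is a unique $x_0\in[0,1]$ with $f_R(x_0)=f_L(x_0)$. Let $y_0$ be this common value, and put $w=\{i\in R\cup L\mid f_i(x_0)<y_0\}$. Then:
\begin{enumerate}[(a)]
\item $y_0>0$ and $0<x_0<1$, and $w$ contains neither $R$ nor $L$.
\item If $0\le x<x_0$, then all of $R$ and none of $L\smallsetminus w$ fire at $b(x)+y_0P$.
\item Both $R\cup w$ and $L\cup w$ are traces of codewords on $R\cup L$. If the sets are open, then so is $w$.
\end{enumerate}
Condition~\eqref{eq:pos} holds if some $U_h$ contains $A$ and $B$ and is disjoint from $U_{R\cup L}$.
\end{lemma}

\begin{proof}
A nonnegative convex function $f$ on $[0,1]$ with $f(0)=0$ is nondecreasing, and $f(x)<f(x')$ whenever $x<x'$ and $f(x')>0$. This applies to $f_R$ and to each $f_i$ with $i\in R$. The mirror statement applies to $L$.

The intermediate value theorem provides $x_0$. By~\eqref{eq:pos}, $y_0>0$, so $x_0$ is neither $0$ nor $1$. The monotonicity just described gives uniqueness and (b). Each of $R$ and $L$ contains a neuron with $f_i(x_0)=y_0$, which completes (a).

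By continuity, all of $w$ fires at $b(x)+y_0P$ when $x$ is near $x_0$. With (b), this shows that the trace is $R\cup w$ when $x$ is slightly less than $x_0$. By symmetry, it is $L\cup w$ when $x$ is slightly greater. If $U_i$ is open and contains $b(x_0)+y_0P$, then $f_i(x_0)<y_0$. So in the open case the trace at that point is $w$.

Finally, suppose that $U_h$ contains $A$ and $B$ and that $f_{R\cup L}(x)=0$. Then $b(x)\in U_h$, and $b(x)+yP\in U_{R\cup L}$ for all $y>0$. Whether the sets are open or closed, it follows that $U_h$ meets $U_{R\cup L}$.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:forced}, and take $A$ and $B$ in the atoms of $M_A$ and $M_B$. In the closed case, the following lemma adapts the argument of~\cite[Theorem 4.4]{Liu}.

\begin{lemma}\label{lem:thick}
There are points $P_1,\dots,P_m$ with $P_k\in U_{e_j}$ whenever $j<m$ and $j\ne k$, such that $P_1,\dots,P_{m-1}$ are thick for all neurons of $T$, and $P_m$ is thick for $r$, $p$, $q$, and $\ell$.
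\end{lemma}

\begin{proof}
In the open case, take $P_k$ in the atom of $M_k$. In the closed case, let $Q$ be in the atom of $M_k^-$. We use (A2) and the fact that two nonempty closed sets covering a segment must meet.

Suppose that $k<m$. The segment $[Q,A]$ lies in $U_\alpha\subset U_\beta\cup U_r$, so it meets $U_{\alpha\beta r}=U_T$. The segment $[Q,B]$ lies in $U_\beta\subset U_\alpha\cup U_\ell$, so it meets $U_{\alpha\beta\ell}=U_T$. In this case, put $G=T$.

Suppose that $k=m$. The segment $[Q,A]$ lies in $U_r\subset U_\ell\cup U_p$, so it meets $U_{rp\ell}=U_{rpq\ell}$. The segment $[Q,B]$ lies in $U_\ell\subset U_r\cup U_q$, so it meets $U_{rq\ell}=U_{rpq\ell}$. In this case, put $G=rpq\ell$.

None of $Q$, $A$, and $B$ lies in $U_G$. So in both cases, $U_G$ contains $Q+aA$ and $Q+a'B$ for some $a,a'>0$. Each $U_i$ with $i\in G$ contains $A$ or $B$, and hence contains $Q+aA+a'B$. Adding these three combinations in pairs, we see that $U_G$ contains
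\[
2Q+aA+a'B,\qquad 2Q+2aA+a'B,\qquad\text{and}\qquad 2Q+aA+2a'B.
\]
Thus the point $P_k$ represented by the first of them is thick for every neuron of $G$. For $j\ne k$, it lies in $U_{e_j}$ because $Q$, $A$, and $B$ do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forced}]
Take $P_1,\dots,P_m$ from Lemma~\ref{lem:thick}, and form the height functions of $P(t)$. They are defined for $r,p,q,\ell$ for all $t$, and also for $\alpha$ and $\beta$ when $t_m=0$. The segment $[A,B]$ lies in $U_h$, so (A3) gives
\begin{equation}\label{eq:cover}
f_p(x,t)=0\quad\text{or}\quad f_q(x,t)=0\qquad\text{for all $x$ and $t$.}
\end{equation}

First fix $t$ with $t_m=0$. No codeword contains $hT$, so Lemma~\ref{lem:corner} applies with $R=\alpha rp$ and $L=q\ell\beta$. The trace $L\cup w$ is not $T$, so it equals $L$ by (A2). Hence $f_\alpha$, $f_r$, and $f_p$ all take the value $y_0>0$ at $x_0$. By~\eqref{eq:cover}, $q\in w$. The trace $R\cup w$ is not $T$ either, so it equals $\alpha rpq$. Thus $w=\{q\}$, and
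\begin{equation}\label{eq:same}
f_{rp}(x_0,t)=f_{q\ell}(x_0,t)=y_0>0.
\end{equation}
By monotonicity, $f_{rpq\ell}(\cdot,t)$ is positive on $[0,1]$. By Lemma~\ref{lem:cont}, the zeros of this function do not depend on $t$. So it is positive for \emph{every} $t\in\Sigma$.

We may therefore apply Lemma~\ref{lem:corner} with $R=rp$ and $L=q\ell$ for each $t\in\Sigma$. Denote the resulting numbers by $x_0(t)$ and $y_0(t)$. By (A2), the only traces on $rpq\ell$ that contain $q\ell$ are $q\ell$ and $rpq\ell$. So $w\subset q\ell$ and $f_p(x_0(t),t)=y_0(t)$. By~\eqref{eq:cover}, $f_q(x_0(t),t)=0$, and so $w=\{q\}$.

The number $x_0(t)$ is the unique zero in $[0,1]$ of the jointly continuous function $f_{rp}-f_{q\ell}$. Hence $x_0(t)$ and $y_0(t)$ are continuous in $t$. When $t_m=0$, uniqueness and~\eqref{eq:same} show that they agree with the numbers from the first application of the lemma. Define
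\[
\zeta(\lambda,t)=b(\lambda x_0(t))+y_0(t)P(t).
\]

Let $\lambda<1$. By Lemma~\ref{lem:corner}(b), $r$ and $p$ fire at $\zeta(\lambda,t)$ and $\ell$ does not. If $t_m=0$, then $\alpha$ fires too, by the first application of the lemma. If $t_j=0$ with $j<m$, then $e_j$ fires, because $U_{e_j}$ contains $A$, $B$, and $P(t)$. This proves (1). Statement (2) follows from $f_q(x_0(t),t)=0<y_0(t)$, continuity, and the compactness of $\Sigma$.

For (3), let the sets be open. Then $p$ does not fire at $\zeta(1,t)$, because $f_p(x_0(t),t)=y_0(t)>0$. The points $P_k$ were chosen in the atoms of the $M_k$, so all labels fire at $P(t)$. Hence all of $Y$ fires at $\zeta(0,t)=A+y_0(t)P(t)$, and all of $Z$ fires at $B+y_0(t)P(t)$. As $\lambda$ increases, $\zeta(\lambda,t)$ moves along a segment toward the latter point. By convexity, a neuron of $Z$ that has started firing keeps firing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}\label{sec:thin}
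If $g\le-\frac14$, then $s<-3$, and (1) follows from the definitions of $U_r$ and $U_\ell$.

On the shell, we have $-1\le x\le1$ and $x\le s\le2-x$. So $-2\le x+s\le2$ and $-1\le s\le3$. In particular, $g>-\frac14$. Since $g\le2|z|-\frac12$, we obtain $|z|>\frac18$. If $j\in\side(c)$, then $z_j\le\delta$, and hence $t_j\le8\delta$. This proves (2).

For (3), let $c$ be the codeword of a point of $X$; all other points have codeword $\emptyset$. The sets $U_p$ and $U_q$ cover $X$, which gives (A3). We have $U_r\subset U_p$ and $U_\ell\subset U_q$. Also $U_{p\ell}\subset U_r$, since $x\le1$ and $x+s\ge2$ imply $s\ge x$, and likewise for strict inequalities. So the trace of $c$ on $rpq\ell$ is one of
\[
p,\quad q,\quad pq,\quad rp,\quad q\ell,\quad rpq,\quad rpq\ell.
\]
The trace on $T$ is either the same word, or is obtained from it by adding $\alpha$ if $r$ is present and $\beta$ if $\ell$ is present. This gives (A2).

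For (A1), there are three cases. If $h\notin c$, then some $e_k$ is not in $c$, so $c\subset M_k$. If $\alpha,\beta\notin c$, then $c\subset M_m$. Otherwise $c$ contains $h\alpha$ or $h\beta$. Then every $z_j$ is at most $\delta$, so $|z|\le\frac18$ and $g\le-\frac14$. By (1) and the hypothesis on labels, $c=M_A$ or $c=M_B$, respectively.

Finally, we have $s(0)=-\Lambda/2$, so the interior points of $X$ near $(-\Lambda,0)$ have codeword $M_A$, and those near $(\Lambda,0)$ have codeword $M_B$. If $z$ is the $k$th vertex of $\Sigma$, then $s(z)=\Lambda/2$, and the interior points near $(0,z)$ have codeword $M_k$. \qed

\section{The corner lemma and wheels}\label{sec:wheels}

In this section, we show that Lemma~\ref{lem:corner} detects non-convexity that wheels do not. We first recall~\cite[Definition 3.1]{wheels}. Let $\calU$ be a realization by open sets, which need not be convex. A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of sets of neurons, with \emph{spokes} $\sigma_j$ and \emph{rim} $\tau$, is a \emph{wheel of $\calU$} if the following conditions hold, where $\sigma=\sigma_1\cup\sigma_2\cup\sigma_3$.
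\begin{enumerate}[label=W(\roman*)]
\item $U_{\sigma_j}\cap U_{\sigma_k}=U_\sigma\ne\emptyset$ for all $j\ne k$.
\item $U_\sigma\cap U_\tau=\emptyset$.
\item If $U_\tau$ and the three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.
\end{enumerate}
A \emph{wheel of a code} is a tuple that is a wheel of each of its open realizations.

\begin{proof}[Proof of Theorem~\ref{thm:jeffs}]
By Example~\ref{ex:1}, $C_6$ has no local obstructions.

Suppose that $C_6$ has an open convex realization. Choose $A$, $B$, and $P$ in the atoms of $123$, $1456$, and $23456$. The set $U_1$ contains $A$ and $B$ and misses $U_{23456}$. So Lemma~\ref{lem:corner} applies with $R=23$ and $L=456$. The traces of codewords on $23456$ are
\[
23456,\quad 2345,\quad 345,\quad 456,\quad 23,\quad 34,\quad 3,\quad 4,\quad \emptyset.
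\]
Since $L\cup w$ is a trace other than $23456$, we have $w\subset456$. Hence $f_3(x_0)=y_0>0$. As $U_1\subset U_3\cup U_4$, it follows that $f_4(x_0)=0$, so $4\in w$. Now $R\cup w$ is a trace that contains $234$ and is not $23456$, so it is $2345$. Thus $w=45$. This is not a trace, contrary to Lemma~\ref{lem:corner}(c).

To rule out wheels, we find for each $\tau$ an open realization that has no wheel with rim $\tau$. If $\tau=\emptyset$, then W(i) and W(ii) are incompatible, so let $i\in\tau$. The code $\{c\in C_6\mid i\in c\}\cup\{\emptyset\}$ is open convex. Indeed, it is max-intersection-complete if $i\ne1$, and Proposition~\ref{prop:three} applies if $i=1$. Take a bounded open convex realization of it. For each remaining codeword $c$ of $C_6$, add a separate open ball to the sets $U_j$ with $j\in c$. We obtain an open realization of $C_6$ in which $U_{\tau'}$ is convex for every $\tau'\supset\tau$.

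Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel of this realization. By W(i), some maximal codeword $F$ contains $\sigma$, and any codeword containing two spokes contains all three. By W(iii), there are maximal codewords $F_j\supset\sigma_j\cup\tau$ for $j=1,2,3$. By W(ii), no $F_j$ contains two spokes. So $F,F_1,F_2,F_3$ are the four distinct maximal codewords. We consider the possibilities for $F$.
\begin{itemize}
\item If $F=134$, then $\tau\subset123\cap1456\cap23456=\emptyset$, a contradiction.
\item If $F$ is $123$ or $1456$, then the spoke assigned to the other of these two codewords lies in $123\cap1456=1$. So $134$, which is one of the $F_j$, contains two spokes.
\item If $F=23456$, then after renumbering, $\sigma_1\subset23$, $\sigma_2\subset34$, and $\sigma_3\subset456$. The codeword $2345$ contains $\sigma_1$ and $\sigma_2$, so $\sigma_3\subset45$. Then the codeword $345$ contains $\sigma_2$ and $\sigma_3$, so $\sigma_1\subset3$. Again $134$ contains two spokes.
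\end{itemize}
Each case is impossible, so $C_6$ has no wheels.
\end{proof}

\begin{remark}
A \emph{wheel frame} produces, in every open realization, a wheel with one fixed rim~\cite[Theorem 4.15]{wheels}. So the proof above shows that $C_6$ has no wheel frames either. On at most five neurons, a code with no local obstructions and no wheel frames is open convex~\cite[Theorem 3.8]{wheels}. In this sense, $C_6$ has as few neurons as possible.
\end{remark}

\section{Computational considerations}\label{sec:comp}

We now prove Theorem~\ref{thm:main}, beginning with the two undecidability statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
By the Novikov--Boone theorem~\cite[Chapter 12]{Rotman}, some finitely presented group has an undecidable word problem. So there is a finite simplicial complex $K_0$ for which no algorithm decides whether a given closed edge path is null-homotopic. We may assume that the path has at least three edges.

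Regard the path as a simplicial map from a cycle $\Gamma$ to $K_0$, and let $K$ be its simplicial mapping cylinder. Then $K$ deformation retracts to $K_0$, and $\Gamma$ is null-homotopic in $K$ exactly when the path is null-homotopic in $K_0$. Cut $\Gamma$ at three vertices into arcs $K_1$, $K_2$, and $K_3$.

A map $\partial\Sigma\to|\Gamma|$ that sends each side $\{t_j=0\}$ into $|K_j|$ must send the vertices of $\Sigma$ to the three cut points. Since arcs are contractible, the map is homotopic to a homeomorphism with the same property. Therefore $\calK=(K;K_1,K_2,K_3)$ has a filling if and only if the given path is null-homotopic. The codes $C(\calK)$ and $C^+(\calK)$ are computable from the path. Theorem~\ref{thm:filling} and Proposition~\ref{prop:cubic} complete the proof.
\end{proof}

The canonical form and the factor complex are computable from a code. So no decidable condition on them can characterize either kind of convexity on the corresponding family of codes.

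For part (iii) we take $m=2$. Now $\Sigma$ is a segment, and we use both parameters of the map $\zeta$ in Theorem~\ref{thm:forced}.

Let $G$ be a graph whose vertices are divided into layers $V_1,\dots,V_N$, with $N\ge2$. A \emph{route} is a path $(v_1,\dots,v_N)$ with $v_k\in V_k$. Two routes are \emph{equivalent} if they are joined by a sequence of routes in which consecutive terms differ in at most one vertex. Bonsma proved that it is PSPACE-complete to decide whether two given shortest paths with the same endpoints are joined by such a sequence of shortest paths~\cite{Bonsma}. Keep only the vertices that lie on shortest paths between these endpoints, and layer them by distance from the first endpoint. The routes are then exactly the shortest paths, so equivalence of routes is PSPACE-hard.

Fix $G$ and two routes $\rho_1$ and $\rho_2$. Add an isolated vertex to each layer, which does not change the routes. Take
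\[
m=2,\qquad Y=\{u_1,\dots,u_{N-1}\},\qquad Z=V_1\cup\dots\cup V_N.
\]
Let $C_G$ consist of the admissible sets $c$ with the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item We have $c\cap Y=\{u_k\mid k\ge a\}$ and $c\cap Z=V_1\cup\dots\cup V_{a'}\cup S$, for some $1\le a\le N$, some $0\le a'\le N$, and some $S\subset Z$ with $|S|\le6$.
\item If $p\in c$ and $q\notin c$, then $Y\subset c$. If $q\in c$ and $p\notin c$, then $Z\subset c$.
\item If $c$ is a shell word and $u_k\notin c$, then $c$ meets both $V_k$ and $V_{k+1}$.
\item If $c$ is a shell word and $u_k\in c$, then every vertex of $c\cap V_k$ is adjacent to every vertex of $c\cap V_{k+1}$. Moreover, all of these vertices lie on $\rho_j$, for each $j\in\side(c)$.
\end{enumerate}
Only polynomially many sets satisfy (G1), so $C_G$ can be listed in polynomial time. Up to the neurons $h$ and $e_1$, each intersection of the sets~\eqref{eq:max} is one of
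\[
TYZ,\quad rpq\ell YZ,\quad \alpha rpY,\quad rpY,\quad q\ell\beta Z,\quad q\ell Z,\quad \emptyset,
\]
and all of these satisfy (G1)--(G4). By Lemma~\ref{lem:one}, $C_G$ has four maximal codewords, one missing intersection, and no local obstructions. So Theorem~\ref{thm:main}(iii) follows from the next result.

\begin{proposition}\label{prop:routes}
The code $C_G$ is open convex if and only if $\rho_1$ and $\rho_2$ are equivalent.
\end{proposition}

\begin{proof}
$(\Rightarrow)$ Apply Theorem~\ref{thm:forced} to an open convex realization. Say that a sequence $(v_1,\dots,v_N)$ with $v_k\in V_k$ is \emph{seen at $t\in\Sigma$} if, for each $k<N$, there is some $\lambda<1$ with
\begin{equation}\label{eq:seen}
\{q,u_k,v_k,v_{k+1}\}\subset c(\lambda,t).
\end{equation}
Such a codeword is a shell word. By (G4), every sequence that is seen is a route, and only $\rho_j$ can be seen when $t_j=0$. Since the sets are open, a route that is seen at $t$ is also seen at all nearby points of $\Sigma$.

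Fix $t$, and write $c(\lambda)$ for $c(\lambda,t)$. The codeword $c(1)$ contains $q$ but not $p$, so it contains $Z$ by (G2). Hence $c(\lambda)$ is a shell word containing $Z$ when $\lambda$ is slightly less than $1$. Because of the isolated vertices, (G4) shows that it contains no $u_k$. The sets $c(\lambda)\cap V_k$ are nondecreasing in $\lambda$, so some vertex $v_k^*$ belongs to all those that are nonempty.

We claim that $\rho^*=(v_1^*,\dots,v_N^*)$ is seen at $t$. Since $Y\subset c(0)$, there is a least $\lambda_k$ with $u_k\notin c(\lambda_k)$, and $0<\lambda_k<1$. As $p\in c(\lambda_k)$, rule (G2) gives $q\in c(\lambda_k)$. So $c(\lambda_k)$ is a shell word, and by (G3) it contains $v_k^*$ and $v_{k+1}^*$. By openness, \eqref{eq:seen} holds for $\rho^*$ when $\lambda$ is slightly less than $\lambda_k$. This proves the claim.

Let $\rho=(v_1,\dots,v_N)$ be any route seen at $t$. The codeword in~\eqref{eq:seen} also contains $v_k^*$ and $v_{k+1}^*$. By (G4), every sequence that chooses either $v_k$ or $v_k^*$ in each layer is a route. So $\rho$ is equivalent to $\rho^*$. Thus each $t$ determines a single equivalence class of routes, and this class is locally constant in $t$. As $\Sigma$ is connected, $\rho_1$ and $\rho_2$ are equivalent.

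$(\Leftarrow)$ Let $\rho_1=\pi_0,\pi_1,\dots,\pi_\nu=\rho_2$ be routes, with $\nu\ge1$, such that consecutive terms differ in at most one vertex. For $v\in Z$, choose a smooth function $\theta_v:\R^2\to[0,1]$ such that, for $t\in\Sigma$,
\begin{itemize}
\item $\theta_v(t)=1$ if $v\in\pi_i$ for some $i$ with $|\nu t_1-i|\le\frac12$, and
\item $\theta_v(t)>0$ only if $v\in\pi_i$ for some $i$ with $|\nu t_1-i|<\frac34$.
\end{itemize}
For every $t\in\Sigma$, each layer has a vertex with $\theta_v(t)=1$. The set $S(t)=\{v\mid\theta_v(t)>0\}$ lies in the union of two consecutive routes. So it has at most two vertices in each layer, and any two of its vertices in consecutive layers are adjacent. Put $\delta=\frac1{32\nu}$. Then $S(t)\subset\rho_j$ whenever $t_j\le8\delta$.

Let $\psi_v$ be the radial extension of $\theta_v$. By~\eqref{eq:concave}, we can choose $\eta>0$ such that $(N+1)\eta<\frac12$ and every $g+3\eta\psi_v$ is concave on $D$. Then choose $\Lambda>6/\eta$, so that $\Lambda>12$. Add to the open model the open convex sets
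\begin{align*}
U_{u_k}&=\{(x,z)\in X\mid x<k\eta+g(z)\} &&(1\le k<N),\\
U_v&=\{(x,z)\in X\mid x+g(z)+3\eta\psi_v(z)>(k+1)\eta\} &&(v\in V_k).
\end{align*}
Since $g\ge-\frac12$, all of $Y$ fires where $x\le-1$, and all of $Z$ fires where $x\ge1$. This gives (G2). Where $g\le-\frac14$, no neuron of $Z$ fires if $x<-3$, and no neuron of $Y$ fires if $x>5$. All labels fire near $(0,z)$ if $z$ is a vertex of $\Sigma$, because $g(z)=\frac12$ there. So Theorem~\ref{thm:thin}(3) applies.

Put $\xi=(x+g(z))/\eta$. The whole layer $V_k$ fires if $k<\xi-1$, and none of it fires if $k\ge\xi+2$. At most three layers remain. In those, only vertices with $\psi_v(z)>0$ can fire, and there are at most two such vertices per layer. The sets $U_{u_k}$ increase with $k$, so (G1) holds.

Now let $(x,z)$ be a point of the shell with codeword $c$, and put $t=z/|z|$. By Theorem~\ref{thm:thin}(2), we have $\psi_v(z)=\theta_v(t)$ and $-\eta<2g(z)<\eta$. If $u_k\notin c$, then $\xi\ge k+2g(z)/\eta>k-1$. So every $v\in V_k\cup V_{k+1}$ with $\theta_v(t)=1$ fires, which gives (G3). If $u_k\in c$, then $\xi<k+2g(z)/\eta<k+1$. So $c\cap(V_k\cup V_{k+1})\subset S(t)$. Since $t_j\le8\delta$ for $j\in\side(c)$, this gives (G4).

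All codewords of this realization therefore lie in $C_G$, and Lemma~\ref{lem:shave} shows that $C_G$ is open convex.
\end{proof}

\begin{remark}
The reduction from five maximal codewords to four in Theorem~\ref{thm:filling} gives the new maximal codeword an atom consisting of a single point. This is impossible for open sets. Our results leave open whether open convexity is decidable for codes with four maximal codewords.
\end{remark}

\end{document}
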